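# The cost of the projected line search with second-order information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected line search finds the Cauchy point, the first local minimizer of a strictly convex quadratic along the projection of the Newton direction onto a box. Its usual implementation spends one Hessian product on each breakpoint that it passes. We determine how far this can be improved by methods that access the Hessian only through products and exact solves on arbitrary faces. For every bound $\kappa>1$ on the condition number, the count of $s-1$ queries for $s$ segments is exactly optimal in the worst case among deterministic methods. Randomized methods need a number of queries linear in the dimension, even to locate the step length within $1/100$. We also consider finding a point of the path whose cost matches that of the Cauchy point up to a fraction $\delta$ of the Newton decrease. For fixed $\kappa$, unrestricted dimension and steps of at most one, this takes $\Theta(\delta^{-1/3})$ deterministic or $\Theta(\delta^{-2/7})$ randomized queries. For unlimited steps, the counts are $\Theta(\delta^{-1})$ and $\Theta(\delta^{-2/3})$.

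**Keywords:** quadratic programming; projected line search; Cauchy point; lower bounds; model predictive control

**AMS Subject Classification:** 90C20; 90C60; 68Q17

## 1. Introduction

Consider the quadratic programming (QP) problem

$$\min_{z\in\Omega}q(z),\qquad q(z)=\tfrac12z^THz+h^Tz,\tag{1}$$

where $\Omega=\{z:\underline z\le z\le\bar z\}\subset\mathbb R^n$ is a bounded box and $H$ is symmetric positive definite (SPD). Model predictive control (MPC) with input limits requires the solution of such a problem at every sample.

The proportioning with second-order information (PSOI) algorithm of Šantin, Jarošová, Havlena and Dostál [15] solves (1) by Newton steps on faces of $\Omega$. When a Newton step is infeasible, PSOI calls the projected line search (PLS), which follows the projected Newton path to its first local minimizer, the Cauchy point. Lemma 4.1 of [15] gives the cost of this search. It is $O(ns)$ flops for $s$ segments when the bounds are met one at a time, because the product of $H$ with the search direction is updated at every breakpoint.

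In MPC with a fixed plant, a product of $H$ with an arbitrary vector also costs $O(n)$ flops, by simulation of the plant and its adjoint. So does a solve on an arbitrary face, by the Riccati recursion. It is therefore natural to ask whether a few well-chosen products or solves can replace the walk through all the segments.

The segment-by-segment search goes back at least to Conn, Gould and Toint [6]; see also [12, Section 16.7]. Byrd *et al.* [5] make each segment cheaper when $H$ is a low-rank modification of a multiple of the identity. Van den Berg [3] treats the projected path on the one-norm ball, again one segment at a time. For a convex piecewise quadratic along a straight line, bisection over the breakpoints is possible, as in the optimal control solver of Pas and Patrinos [13]. The cost along a projected path, however, is not convex.

The inexact searches of Moré and Toraldo [10] and Ferry *et al.* [8] avoid the walk by asking only for conditions of Armijo or Wolfe type. They do not aim to match the Cauchy point.

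Lower bounds for adaptive matrix-vector products are known for other tasks, such as linear regression [4]. The closest result is that of Amsel *et al.* [1] on approximating the whole diagonal of a matrix in the Frobenius norm. We shall need to hide a single diagonal entry, and to hide it from linear solves as well. We know of no published lower bound for the PLS in this setting.

In this paper, a *query* is a Hessian product or an exact face solve, and the Hessian is otherwise inaccessible. For each fixed bound $\kappa>1$ on the condition number, we prove the following worst-case results.

1. A deterministic method needs $s-1$ queries to find a Cauchy point on the $s$th segment. This is exactly the number used by the PLS (Theorem 6.1).
2. A randomized method needs $\Omega(n)$ queries to locate the step length within $1/100$ with probability at least $1/2$ (Theorem 6.2).
3. Suppose that any point of the path is accepted if its cost exceeds that of the Cauchy point by at most $\delta$ times the Newton decrease. With the dimension unrestricted, the optimal numbers of queries are those in Table 1 (Theorems 5.1 and 6.3).

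**Table 1.** Optimal numbers of queries for fixed $\kappa>1$ as $\delta\to0$.

| Step lengths | Deterministic | Randomized (success probability at least $1/2$) |
|---|---|---|
| $0\le t\le1$ | $\Theta(\delta^{-1/3})$ | $\Theta(\delta^{-2/7})$ |
| $0\le t<\infty$ | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-2/3})$ |

The theorems also cover every intermediate limit on the step length. The upper bounds use products only and approximate the global minimum along the path. Thus randomization improves the exponent, while face solves do not.

Sections 2 and 3 introduce the instances and the query model. Section 4 collects the ingredients of the proofs. The algorithm is given in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2. Model predictive control

All our lower bounds use one family of problems. Fix $\kappa>1$ and put

$$\varepsilon=\min\Big\{\frac14,\ \frac{\kappa-1}{2(\kappa+1)}\Big\}.$$

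A *standard instance* is given by a vector $a$ with positive entries and a symmetric matrix $E$ through

$$\Omega=[-1,1]^n,\qquad h=-a,\qquad H=I+E,\qquad Ea=0,\qquad\|E\|\le2\varepsilon.\tag{2}$$

The spectrum of $H$ lies in $[\lambda,\kappa\lambda]$ with $\lambda=1-2\varepsilon$. Here and below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is the $i$th unit vector.

Every standard instance is a regulator problem of the form considered in [15, Section 2]. Take the single-input plant $x_{j+1}=Ax_j+e_nu_j$ with $|u_j|\le1$, where $A$ is the cyclic shift $Ae_i=e_{i-1}$, $Ae_1=e_n$. For the horizon $n$ we have $x_n=x_0+z$, where $z=(u_0,\dots,u_{n-1})^T$. The state weight $0$, the input weight $1/4$, the terminal weight $H-I/4$ and the initial state $x_0=-4a/3$ then give (2).

## 3. Problem formulation

### 3.1 Projected line search

Shift the origin to the current iterate, so that $0\in\Omega$ and the current gradient is $h$. Let $\mathcal F_0$ be the set of free variables. The Newton direction $p$, assumed nonzero, vanishes outside $\mathcal F_0$ and satisfies $(Hp)_{\mathcal F_0}=h_{\mathcal F_0}$. Define the path, the cost along it, and the *Newton decrease* by

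$$z(t)=\mathcal P_\Omega(-tp),\qquad f(t)=q(z(t)),\qquad\Delta=q(0)-q(-p)=\tfrac12p^THp.$$

If $p_i\ne0$, then $z_i(t)=-p_i\min\{t,t_i\}$, where $t_i>0$ is the *breakpoint* of the $i$th variable.

The step length is limited by a given $T\in[1,\infty]$. The function $f$ is continuous, piecewise quadratic and eventually constant. Its first local minimizer on $[0,T]$ is

$$t_C=\max\{t\le T:\ f\text{ is strictly decreasing on }[0,t]\},$$

and $z(t_C)$ is the Cauchy point.

For a standard instance, started at the centre of the box, $p=Hp=-a$ and

$$z_i(t)=\min\{ta_i,1\},\qquad\Delta=\tfrac12\|a\|^2,\qquad f(t)=\tfrac12\|z(t)-a\|^2+\tfrac12z(t)^TEz(t)-\Delta.\tag{3}$$

In all our examples some $a_i$ exceeds one, so PSOI calls this search in its first iteration. The Newton direction equals the gradient, so the lower bounds also apply to the projected gradient path.

### 3.2 Queries

A *method* receives $\Omega$, $h$, $p$, $Hp$, $T$, and numbers $\lambda,\kappa$ such that $\lambda I\preceq H\preceq\kappa\lambda I$. It may then make adaptive queries of two kinds.

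- A *product* takes a vector $y$ and returns $Hy$.
- A *face solve* takes any index set $\mathcal F$ and a vector $r$. It returns the vector $y$ that vanishes outside $\mathcal F$ and solves $H_{\mathcal F,\mathcal F}\,y_{\mathcal F}=r$, together with $Hy$.

The output is a step length $\hat t\in[0,T]$. Arithmetic is exact, all other computation is free, and the decisions are Borel functions of the available data. A randomized method also has a random seed, and its limit on the number of queries holds for every seed.

Since $Hp$ is given, the PLS uses $s-1$ products when it explores $s$ segments.

## 4. Basic ingredients

For an integer $m\ge1$, put

$$\theta=\theta(m,T)=\min\Big\{1,\ \frac{\ln(2T)}m\Big\}.\tag{4}$$

Section 4.1 serves the upper bounds. The remaining subsections serve the lower bounds.

### 4.1 Partition of the path

**Lemma 4.1** *Without any query, one can find points $0=T_0<\dots<T_J\le T$ with $J\le3m$ such that $[0,T_J]$ contains a global minimizer of $f$ on $[0,T]$ and the following holds. Let $\Pi$ be the orthogonal projector onto the complement of $\operatorname{span}\{z(T_1),\dots,z(T_J)\}$. Then each piece $[T_{j-1},T_j]$ has a continuous increasing parametrization $t(u)$, $u\in[0,1]$, with*

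$$\|\Pi z(t(u))-\Pi z(t(u'))\|^2\le\beta^2|u-u'|,\qquad\beta^2=\frac{40\,\theta^2\Delta}{\lambda m}.\tag{5}$$

*In particular, $\|\Pi z(t)\|\le\beta$ on $[0,T_J]$.*

*Proof* Put $R^2=8\Delta/\lambda$, so that $\|p\|^2\le R^2/4$ and $\beta^2=5\theta^2R^2/m$. Write $\|y\|_H^2=y^THy$. Since $z(t)$ vanishes outside $\mathcal F_0$,

$$f(t)-q(-p)=\tfrac12\|z(t)+p\|_H^2.$$

Thus $f(t)\le f(0)$ implies $\|z(t)\|_H\le2\|p\|_H$, and hence $\|z(t)\|\le R$. Let $T'$ be the largest $t\le\min\{T,\max_it_i\}$ with $\|z(t)\|\le R$. The function $\|z(t)\|$ increases strictly up to the last breakpoint, so $[0,T']$ contains a global minimizer. We shall take $T_J=T'$.

Suppose that $\theta=1$. Each component of $z(t)$ has constant sign and nondecreasing modulus, so

$$\|z(t)-z(t')\|^2\le\|z(t)\|^2-\|z(t')\|^2\qquad(t'\le t).$$

Divide $[0,T']$ into $m$ pieces with equal increments of $\|z(t)\|^2$. Parametrize each piece so that $\|z(t(u))\|^2$ is affine in $u$. This gives (5).

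Now suppose that $\theta<1$. Cut $[0,T']$ at those of the points $j/m$ and $e^{j\theta}$, $1\le j\le m$, that lie in it. Since $e^{m\theta}=2T$, there are at most $2m$ pieces. Give each breakpoint $t_i<T'$ the weight $p_i^2\max\{1,t_i\}^2$. The total weight is at most

$$\|p\|^2+\|z(T')\|^2\le5R^2/4.$$

Cut also wherever the accumulated weight first reaches or passes a positive multiple of $5R^2/(4m)$. There are now at most $3m$ pieces, and the interior of each carries weight at most $5R^2/(4m)$.

Since $1/m\le2\theta$ and $e^\theta-1\le2\theta$, the $j$th piece has length at most $2\theta\max\{1,T_{j-1}\}$. Subtract from $z(t)$ its linear interpolant on this piece, which does not change $\Pi z(t)$. The $i$th component of the difference vanishes unless $t_i$ is interior to the piece. In that case its derivative has modulus at most $|p_i|$. With the affine parametrization, the squared Lipschitz constant of the difference is therefore at most

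$$(T_j-T_{j-1})^2\sum_{T_{j-1}<t_i<T_j}p_i^2\le4\theta^2\,\frac{5R^2}{4m}=\beta^2.$$

This gives (5). The last assertion follows from $\Pi z(T_{j-1})=0$. ■

### 4.2 A path that sees only a diagonal

We embed a symmetric $M\times M$ matrix $X$ in the Hessian so that $f$ depends only on the diagonal of $X$.

Take integers $M,k\ge1$ and numbers $0<\alpha\le1/2$ and $1<\gamma\le\rho$, where $\rho=e^{\alpha/k}<2$. There are $\ell=3kM$ *main* variables, with

$$t_i=\rho^i/2,\qquad a_i=1/t_i,\qquad S_i=\sum_{j=i}^{\ell}a_j^2\qquad(1\le i\le\ell).$$

We also put $t_0=1/2$ and $S_{\ell+1}=0$. In addition, there are two groups of $\ell'=\lceil100/\varepsilon^2\rceil\ell$ *auxiliary* variables. The entries of $a$ equal $4$ on the first group and $2$ on the second. Then

$$n\le610\,kM/\varepsilon^2,\qquad\Delta\le2\ell+10\ell'\le3400\,kM/\varepsilon^2.\tag{6}$$

Let $u$ equal $-1/\ell'$ on the first auxiliary group, $2/\ell'$ on the second, and zero elsewhere. On the main variables, define

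$$y_i=\gamma\big(1-(\rho-1)S_{i+1}t_i^2\big),\qquad w_i=a_i-y_i,\qquad\mu=\sum_{i=1}^{\ell}a_iw_i.$$

Extend $w$ by $-\mu/(4\ell')$ on the first auxiliary group and by zero on the second. Put $E_0=uw^T+wu^T$.

Split the main variables into $M$ consecutive blocks of length $3k$. Block $b$ follows the index $i_b=3k(b-1)$. Let $v_b$ be the unit vector supported on this block whose entries are positively proportional to

$$-1\ \ (k\text{ times}),\qquad1+\rho^k\ \ (k\text{ times}),\qquad-\rho^k\ \ (k\text{ times}).$$

Set

$$V=[v_1,\dots,v_M],\qquad\psi_b(t)=v_b^Tz(t),\qquad I_b=[t_{i_b},t_{i_b+3k}),\qquad\bar t_b=t_{i_b+k+1}.$$

The intervals $I_b$ partition $[1/2,t_\ell)$. Finally, define

$$H(X)=I+E_0+VXV^T,\qquad\|X\|\le\varepsilon,\tag{7}$$

and let $f_X$ be the corresponding cost along the path.

**Lemma 4.2** *Formula (7) defines standard instances with the following properties.*

*(i) The function $f_0$ decreases strictly on $[0,t_\ell]$ and is constant afterwards. Moreover,*

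$$f_0'(t)=S_i(t-\gamma t_i)\quad\text{on }(t_{i-1},t_i),\qquad f_0(1/2)-f_0(t_\ell)\le6M\alpha.$$

*(ii) The function $\psi_b$ is nonnegative, vanishes outside $I_b$, and is nondecreasing on $[0,\bar t_b]$. Its left derivative at $\bar t_b$ is positive, and $\psi_b(\bar t_b)^2\ge k\alpha^2/56$. Furthermore,*

$$f_X=f_0+\tfrac12\sum_{b=1}^MX_{bb}\,\psi_b^2.\tag{8}$$

*(iii) There is $\omega_0>0$, independent of $X$ and $b$, such that if $|X_{bb}|\le\omega_0$, then $f_X$ decreases strictly on $I_b$ and $|f_X-f_0|\le M\alpha$ there.*

*Proof* Summing a geometric series gives $S_{i+1}t_i^2\le1/(\rho^2-1)$. Hence $y_i\in(0,2)$, $|w_i|\le2$ and $|\mu|\le4\ell$. It follows that $\|u\|^2=5/\ell'$ and $\|w\|^2\le5\ell$, so $\|E_0\|\le10\sqrt{\ell/\ell'}\le\varepsilon$. By construction, $u^Ta=w^Ta=0$. The columns of $V$ are orthonormal, and $V^Ta=0$ because $-1+(1+\rho^k)\rho^{-k}-\rho^k\rho^{-2k}=0$. Thus (2) holds.

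(i) We use (3), where $\frac12z^TE_0z=(u^Tz)(w^Tz)$. This product vanishes for $t\le1/4$, so $f_0$ decreases strictly there. On $[1/4,1/2]$ it equals $\mu(4t-1)^2/4$. The second auxiliary group is still free on this interval, so

$$f_0'(t)\le-4\ell'(1-t)+2|\mu|\le-2\ell'+8\ell<0.$$

For $t\ge1/2$ we have $u^Tz(t)=1$. Since $a_jy_j=\gamma(S_jt_j-S_{j+1}\rho t_j)$, a telescoping sum gives, on $(t_{i-1},t_i)$,

$$f_0'(t)=\sum_{j=i}^{\ell}a_j(ta_j-y_j)=S_i(t-\gamma t_i)<0.$$

As $S_it_i^2\le1/(1-\rho^{-2})$, on this segment $|f_0'|\le S_it_i(\rho-\rho^{-1})\le\rho/t_i$. The segment has length $t_i(1-\rho^{-1})$, so $f_0$ decreases on it by at most $\rho-1\le2\alpha/k$. Summing over the $3kM$ segments proves (i).

(ii) Write $\bar\rho=\rho^k<2$ and $c_0^2=k(1+(1+\bar\rho)^2+\bar\rho^2)\le14k$. Then

$$\psi_b(t)=\frac1{c_0}\sum_{j=1}^k\Lambda(t/t_{i_b+j}),$$

where

$$\Lambda(x)=-\min\{x,1\}+(1+\bar\rho)\min\{x/\bar\rho,1\}-\bar\rho\min\{x/\bar\rho^2,1\}.$$

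The function $\Lambda$ equals $x-1$ on $[1,\bar\rho]$, equals $\bar\rho-x/\bar\rho$ on $[\bar\rho,\bar\rho^2]$, and vanishes elsewhere. This gives the sign, the support, the monotonicity and the left derivative. Also,

$$\psi_b(\bar t_b)=\frac1{c_0}\sum_{j=1}^k(\rho^j-1)\ge\frac{k\alpha}{2c_0}.$$

Formula (8) follows because $\psi_b\psi_{b'}=0$ for $b\ne b'$.

(iii) Since $\gamma>1$, the derivative $f_0'$ is bounded away from zero on the segments in $[1/2,t_\ell]$. The functions $\psi_b$ and their derivatives are bounded. The claim follows from (8). ■

### 4.3 Hidden diagonal entries

Let $\Xi\subset\mathbb R^M$ be a subspace, and let $\Pi$ be the orthogonal projector onto $\Xi^\perp$. Put $P_b=\Pi e_be_b^T\Pi$. Let $R_b$ be the component of $P_b$ orthogonal to $\operatorname{span}\{P_i:i\ne b\}$ in the Frobenius inner product. We call $b$ *hidden from* $\Xi$ if $\|R_b\|_F\ge1/2$, and we then put $U_b=R_b/\|R_b\|_F^2$.

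**Lemma 4.3** *If $\dim\Xi\le m$, then all but at most $8m$ indices are hidden. For a hidden index, $U_b$ is symmetric and*

$$U_b\Xi=\{0\},\qquad\operatorname{diag}U_b=e_b,\qquad\|U_b\|_F\le2.\tag{9}$$

*Proof* We have $U_b=\Pi U_b\Pi$, so $(U_b)_{ii}=\langle U_b,P_i\rangle$. This equals one for $i=b$ and zero otherwise, which proves (9).

Let $\mathcal N$ be the set of indices that are not hidden. Write $R_b=\Pi D_b\Pi$, where $D_b$ is diagonal and $(D_b)_{bb}=1$. Form $D=\sum_{b\in\mathcal N}\pm D_b$ with independent uniform signs. Then

$$\mathbb E\|\Pi D\Pi\|_F^2=\sum_{b\in\mathcal N}\|R_b\|_F^2\le|\mathcal N|/4.$$

For $b\in\mathcal N$, whatever the other signs are, at least one choice of the $b$th sign gives $|D_{bb}|\ge1$. Hence $D$ has, on average, at least $|\mathcal N|/2$ singular values that are at least one. The matrix

$$D-\Pi D\Pi=(I-\Pi)D+\Pi D(I-\Pi)$$

has rank at most $2m$, so passing from $D$ to $\Pi D\Pi$ reduces that number by at most $2m$. Thus $|\mathcal N|/2-2m\le|\mathcal N|/4$. ■

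### 4.4 The information in a face solve

A *reduced query* to $X$ takes a vector $c$ and a symmetric matrix $K$ with $\|K\|\le2$. It returns

$$\xi=(I+KX)^{-1}c,\qquad\zeta=X\xi.$$

Since $\|X\|\le1/4$, we have $\det(I+KX)>0$ and $\|(I+KX)^{-1}\|\le2$.

One reduced query simulates any query to $H(X)$. In both cases $\xi=V^Ty$ and $H(X)y=H(0)y+V\zeta$. For a product, take $K=0$ and $c=V^Ty$. For a face solve, put $G=H(0)_{\mathcal F,\mathcal F}\succeq\frac34I$, and let $V_{\mathcal F}$ consist of the rows of $V$ in $\mathcal F$. Then take

$$K=V_{\mathcal F}^TG^{-1}V_{\mathcal F},\qquad c=V_{\mathcal F}^TG^{-1}r,\qquad y_{\mathcal F}=G^{-1}(r-V_{\mathcal F}\zeta).$$

The initial data of a method do not depend on $X$, so it suffices to study reduced queries.

Consider a deterministic method with $m<M$ reduced queries, acting on the open ball $\mathcal B=\{X=X^T:\|X\|<\varepsilon\}$. We may assume that it makes exactly $m$ queries and that no answer is determined by the earlier ones. Indeed, a missing or useless query can be replaced by a product with a vector outside the span of the earlier $\xi_j$.

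The *transcript* $\tau=(\xi_j,\zeta_j)_{j\le m}$ determines the queries $(K_j,c_j)$. Define

$$\mathcal A_\tau=\{X=X^T:X\xi_j=\zeta_j\text{ for all }j\},\qquad W_\tau(X)=\prod_j\det(I+K_jX).$$

The matrices in $\mathcal B$ that produce $\tau$ are exactly those in $\mathcal A_\tau\cap\mathcal B$. Unlike products, solves also reweight this set. The next lemma shows that the weight is $W_\tau$.

**Lemma 4.4** *There is a measure $\nu$ on transcripts such that, for every Borel function $F\ge0$,*

$$\int_{\mathcal B}F(X)\,dX=\int\nu(d\tau)\int_{\mathcal A_\tau\cap\mathcal B}F(X)\,W_\tau(X)\,dX.\tag{10}$$

*The inner integral is taken with respect to Lebesgue measure on the affine space $\mathcal A_\tau$.*

*Proof* We use the coarea formula [7, Section 3.4]. For a smooth submersion $\Phi$ with Jacobian $J\Phi=\det(D\Phi\,D\Phi^T)^{1/2}$, it states that $\int F=\int dw\int_{\Phi^{-1}(w)}F/J\Phi$.

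The proof is by induction on the number of queries, the case of no queries being trivial. Fix a partial transcript $\tau$, and let $(K,c)$ be the next query. Let the columns of $Q$ be an orthonormal basis of the complement of the earlier $\xi_j$. Every $X\in\mathcal A_\tau$ has the form

$$X=X_0+QZQ^T,\qquad Z=Q^TXQ,$$

where $X_0$ depends only on $\tau$. As $\|X_0\|<2\varepsilon\le1/2$, we have $\det(I+KX_0)>0$. Put

$$c'=Q^T(I+KX_0)^{-1}c,\qquad K'=Q^T(I+KX_0)^{-1}KQ.$$

Sylvester's determinant identity gives

$$\det(I+KX)=\det(I+KX_0)\det(I+ZK').\tag{11}$$

In particular, $I+ZK'$ and $I+K'Z$ are invertible for $X\in\mathcal A_\tau\cap\mathcal B$.

Let $u=Q^T\xi$ and $w=Zu$. Then

$$\xi=(I+KX_0)^{-1}(c-KQw),\qquad\zeta=X_0\xi+Qw,\qquad u=c'-K'w.$$

Thus the answer and $w$ determine each other, and $(I+K'Z)u=c'$. If $c'=0$, then $w=0$ for all $X$ and the query is useless. Therefore $c'\ne0$, and so $u\ne0$.

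Differentiating $w=Z(c'-K'w)$ gives

$$dw=(I+ZK')^{-1}(dZ)\,u.$$

The map $dZ\mapsto(dZ)u$ on symmetric matrices is onto. Its Jacobian $j(u)>0$ depends only on $u$, and hence only on the answer. By (11), the map $Z\mapsto w$ is a submersion with Jacobian

$$\frac{j(u)\det(I+KX_0)}{\det(I+KX)}.$$

Apply the coarea formula to the inner integral for $\tau$. The numerator above depends only on the extended transcript and is absorbed into $\nu$. The remaining factor $\det(I+KX)$ extends the product $W_\tau$. ■

### 4.5 Hiding an entry from a randomized method

The next proof compares two opposite shifts, so that their first-order effects cancel. This device is borrowed from statistical mechanics; see Pfister [14].

**Lemma 4.5** *Let $M=100m$, $\eta=\varepsilon/(64\sqrt M)$ and $0<\omega\le\eta/2$, and fix a sign $\pm$. Suppose that a randomized method makes at most $m$ reduced queries and outputs a list of at most $M/10$ indices. Then there are an index $b$ and a matrix $X\in\mathcal B$ with*

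$$\|\operatorname{diag}X\mp\eta e_b\|_\infty\le\omega$$

*for which the list omits $b$ with probability greater than $1/2$.*

*Proof* Put $\sigma=4\eta$. Let $\pi$ be the density of a symmetric random matrix with independent entries on and above the diagonal. The diagonal entries are uniform on $[-\omega,\omega]$, and the others are $N(0,\sigma^2)$. Define the shifted densities $\pi_b^\pm(X)=\pi(X\mp\eta e_be_b^T)$.

Write $X^{\rm off}$ for the off-diagonal part of $X$. For a unit vector $v$, the variable $v^TX^{\rm off}v$ is centred Gaussian with variance at most $2\sigma^2$. The sphere has a $1/4$-net of at most $9^M$ points, and $\|X^{\rm off}\|$ is at most twice the maximum of $|v^TX^{\rm off}v|$ over this net [16, Chapter 4]. Since $8\sigma\sqrt M=\varepsilon/2$,

$$\Pr\nolimits_\pi\big(\|X^{\rm off}\|>\varepsilon/2\big)\le2\cdot9^Me^{-4M}<0.02.$$

First fix the seed of the method. Let $\mathcal S_b$ be the set of matrices $X$ in the support of $\pi$ such that

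- $\|X^{\rm off}\|\le\varepsilon/2$,
- $b$ is hidden from $\operatorname{span}\{\xi_1,\dots,\xi_m\}$, and
- the list omits $b$.

By Lemma 4.3,

$$\frac1M\sum_b\Pr\nolimits_\pi(\mathcal S_b)\ge0.98\,(1-0.08-0.1)>0.8.\tag{12}$$

Let $X\in\mathcal S_b$ have transcript $\tau$. The matrix $U=U_b$ is a Borel function of $\tau$. For $|t|\le\eta$, the matrix $X+tU$ lies in $\mathcal A_\tau\cap\mathcal B$, by (9) and because $\varepsilon/2+\omega+2\eta<\varepsilon$. It therefore produces the same list.

Since $\operatorname{diag}U=e_b$ and $\|U^{\rm off}\|_F^2\le3$,

$$\frac{\pi_b^+(X+\eta U)\,\pi_b^-(X-\eta U)}{\pi(X)^2}=\exp\Big(-\frac{\eta^2\|U^{\rm off}\|_F^2}{2\sigma^2}\Big)\ge e^{-3/32}.\tag{13}$$

Next, put $B=(I+K_j(X+tU))^{-1}K_j$, so that $\|B\|\le4$. Then

$$\Big|\frac{d^2}{dt^2}\ln\det\big(I+K_j(X+tU)\big)\Big|=|\operatorname{tr}(BUBU)|\le64.$$

Consequently,

$$\frac{W_\tau(X+\eta U)\,W_\tau(X-\eta U)}{W_\tau(X)^2}\ge e^{-64m\eta^2}\ge e^{-1/6400}.\tag{14}$$

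The product of the right-hand sides of (13) and (14) exceeds $0.9$.

Let $\Gamma_b^\pm\le1$ be the integral of $\pi_b^\pm$ over those $X\in\mathcal B$ for which the list omits $b$. Apply (10), and translate by $\pm\eta U$ within each $\mathcal A_\tau$ that meets $\mathcal S_b$. This gives

$$\Gamma_b^\pm\ge\int\nu(d\tau)\int_{\mathcal A_\tau\cap\mathcal S_b}\pi_b^\pm(X\pm\eta U)\,W_\tau(X\pm\eta U)\,dX.$$

The Cauchy–Schwarz inequality, (13), (14) and a second use of (10) yield

$$\Gamma_b^\pm\ge\Gamma_b^+\Gamma_b^-\ge0.9\,\Pr\nolimits_\pi(\mathcal S_b)^2.$$

By (12) and convexity, the average of $\Gamma_b^\pm$ over $b$ is at least $0.9\cdot0.64=0.576$. This holds for every seed. Averaging over the seed and applying Fubini's theorem gives the required $b$ and $X$. ■

## 5. Algorithm

The algorithm learns $H$ exactly on a subspace close to the path. Its randomized variant estimates the remainder by sampling and then checks one candidate in each piece. Combining exact deflation with sampling is the idea behind the trace estimator Hutch++ [9], and the sampling step is of the kind used for diagonal estimation in [2].

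**Algorithm 1** Given the data of Section 3.2 and an integer $m\ge1$.

1. Compute $T_0,\dots,T_J$ and $\Pi$ as in Lemma 4.1.
2. Query $Hz(T_j)$ for $j=1,\dots,J$. This determines $H(I-\Pi)$, and hence the function
$$\tilde f(t)=h^Tz(t)+\tfrac12z(t)^T(H-\Pi H\Pi)z(t).$$
3. *{Deterministic variant}* Return a minimizer of $\tilde f$ on $[0,T_J]$.
4. *{Randomized variant, in place of step 3}* Query $Hg_i$ for independent standard Gaussian vectors $g_1,\dots,g_m$. Form
$$\hat H=\frac1{2m}\sum_{i=1}^m\big(Hg_ig_i^T+g_ig_i^TH\big),\qquad\hat f(t)=\tilde f(t)+\tfrac12z(t)^T\Pi\hat H\Pi z(t).$$
Minimize $\hat f$ on each piece $[T_{j-1},T_j]$. Evaluate $f$ at these $J$ candidates, using one product for each, and return the best.

Both $\tilde f$ and $\hat f$ are known piecewise quadratics, so their minimization needs no queries.

**Theorem 5.1** *Let $H$ be SPD with spectrum in $[\lambda,\kappa\lambda]$, let $T\in[1,\infty]$, and let $\theta$ be given by (4). The deterministic variant uses at most $3m$ products and satisfies*

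$$f(\hat t)-\min_{[0,T]}f\le20\,\kappa\,\frac{\theta^2}m\,\Delta.$$

*The randomized variant uses at most $7m$ products and satisfies, with an absolute constant $C$,*

$$\mathbb E\Big[f(\hat t)-\min_{[0,T]}f\Big]\le C\kappa\,\frac{\theta^2}{m^{3/2}}\,\Delta.$$

*Proof* The numbers of products are $J$ and $2J+m$. By Lemma 4.1, on $[0,T_J]$,

$$0\le f(t)-\tilde f(t)=\tfrac12\|\Pi z(t)\|_H^2\le\tfrac12\kappa\lambda\beta^2.$$

This proves the first bound.

For the second bound, let $C$ denote absolute constants. For fixed vectors $v,v'$, the variable $v^THg_ig_i^Tv'$ is a product of two centred Gaussian variables. Its mean is $v^THv'$, and its $L^4$ norm is at most $C\|H\|\|v\|\|v'\|$. Expanding the fourth moment of an average of independent centred variables gives

$$\big\|v^T(\hat H-H)v'\big\|_{L^4}\le C\|H\|\,\|v\|\,\|v'\|/\sqrt m.\tag{15}$$

Fix a piece that contains a global minimizer of $f$. This choice does not depend on the Gaussian vectors. With the parametrization of Lemma 4.1, put

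$$v(u)=\Pi z(t(u)),\qquad Y(u)=v(u)^T(\hat H-H)v(u).$$

Then $Y$ is continuous, $Y(0)=0$, and

$$Y(u)-Y(u')=(v(u)-v(u'))^T(\hat H-H)(v(u)+v(u')).$$

By (5) and (15), this increment has $L^4$ norm at most $L|u-u'|^{1/2}$, where $L=C\kappa\lambda\beta^2/\sqrt m$.

Every dyadic point of $[0,1]$ is reached from zero using at most one dyadic interval of each length $2^{-j}$. The expected maximum of $2^j$ nonnegative variables is at most $2^{j/4}$ times their largest $L^4$ norm. Therefore

$$\mathbb E\sup_u|Y(u)|\le\sum_{j\ge0}2^{j/4}\,2^{-j/2}L\le CL.$$

On the chosen piece, $\hat f-f=Y/2$. Its candidate thus has cost at most $\min f+\sup|Y|$, and the returned point is no worse. Substituting the value of $\beta^2$ completes the proof. ■

## 6. Lower bounds

We first show that no product can be saved in the exact search. The deterministic proofs follow the resisting oracle principle [11]: after the run, the Hessian is changed in a way that preserves every answer.

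**Theorem 6.1** *Let $\kappa>1$, $T\in[1,\infty]$ and $n\ge s\ge2$. There is a standard instance of dimension $n$ on which the PLS explores $s$ segments and which has the following property. Every deterministic method that returns $t_C$ on all standard instances makes at least $s-1$ queries on this instance.*

*Proof* Take breakpoints

$$\tfrac12=t_1<t_2<\dots<t_s=\dots=t_n<1,$$

and put $a_i=1/t_i$. The direction on the $i$th segment is $d_i=\sum_{j\ge i}a_je_j$. By (3), the left derivative at the end of this segment is

$$f'(t_i-)=-(1-t_i)\|d_i\|^2+d_i^TEz(t_i).\tag{16}$$

We first choose $E$ so that (16) vanishes for $i=2,\dots,s$. Let $\Pi_a$ be the orthogonal projector onto $a^\perp$, and try

$$E=uw^T+wu^T,\qquad u=\Pi_ae_1,\qquad w=\sum_{j=2}^sc_j\Pi_ad_j.$$

Then $Ea=0$, and the conditions form a square linear system for the $c_j$. Let $t_2,\dots,t_s$ tend to one. The right-hand sides $(1-t_i)\|d_i\|^2$ tend to zero. In the limit, $a=(2,1,\dots,1)^T$ and $z(t_i)=a-e_1$, so the system matrix has entries

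$$-(\Pi_ad_i)^T\big(\|u\|^2I+uu^T\big)(\Pi_ad_j).$$

This matrix is negative definite, since $u\ne0$ and $a,d_2,\dots,d_s$ are linearly independent. For breakpoints close enough to one, the system therefore has a solution with $\|E\|\le\varepsilon$. Fix such an instance.

On the first segment, $f'(t)=-(1-t)\|a\|^2<0$. On each later segment, $f$ is strictly convex and has zero left derivative at the right endpoint. Hence $f$ decreases strictly up to $t_s$, and $t_C=t_s$.

Suppose that a method stops on this instance after at most $s-2$ queries. Let $\mathcal Y$ be spanned by $a$ and the vectors $y$ of its products and face solves. Then $\dim\mathcal Y\le s-1$.

For $2\le i\le s$, both $d_i-a$ and $z(t_i)-t_ia$ have their last nonzero entry in position $i-1$. The last nonzero entry of $a$ is in position $n\ge s$. If $\mathcal Y$ contained $d_i$ or $z(t_i)$ for every such $i$, it would contain $s$ independent vectors. So there is an $i$ for which the projections $v$ of $d_i$ and $v'$ of $z(t_i)$ onto $\mathcal Y^\perp$ are both nonzero.

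Add $\eta(vv'^T+v'v^T)$ to $E$, with $\eta>0$ so small that the instance remains standard. The added matrix annihilates $\mathcal Y$, so the initial data, the answers and the output are unchanged. But (16) now equals

$$\eta\big(\|v\|^2\|v'\|^2+(v^Tv')^2\big)>0.$$

The new instance has $t_C<t_i\le t_s$, so the method errs on one of the two instances. ■

Allowing randomization and a constant error in the step length saves at most a constant factor in the worst case over instances of a given dimension.

**Theorem 6.2** *For every $\kappa>1$ there is $C_\kappa$ with the following property. Let $m\ge1$ and $T\in[1,\infty]$. For every randomized method with at most $m$ queries, there is a standard instance of dimension $n\le C_\kappa m$ on which*

$$\Pr\big(|\hat t-t_C|>1/100\big)>1/2.$$

*Proof* Use Section 4.2 with $M=100m$, $k=1$ and $\alpha=(\ln2)/(3M)$. Then $t_\ell=1$, and (6) bounds the dimension. Let $\eta$ be as in Lemma 4.5.

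By Lemma 4.2(i), $f_0'(\bar t_b-)\to0$ as $\gamma\to1$, while $\psi_b$ does not depend on $\gamma$. Choose $\gamma>1$ so close to one that

$$f_0'(\bar t_b-)+\tfrac\eta2\,\psi_b(\bar t_b)\,\psi_b'(\bar t_b-)>0\qquad\text{for all }b.$$

Then take $\omega=\min\{\omega_0,\eta/2\}$. If $\|\operatorname{diag}X-\eta e_b\|_\infty\le\omega$, then $f_X$ decreases strictly up to the left endpoint of $I_b$ and has positive left derivative at $\bar t_b$. Hence $t_C\in I_b$.

Each $I_b$ has length at least $3\alpha/2\ge1/(3M)$. The interval $[\hat t-1/100,\hat t+1/100]$ therefore meets at most $3M/50+2\le M/10$ of them. Apply Lemma 4.5, with the plus sign, to the list of their indices. ■

Finally, both bounds of Theorem 5.1 are optimal up to factors depending on $\kappa$. This remains true when the output is compared only with the first local minimum.

**Theorem 6.3** *For every $\kappa>1$ there are $c_\kappa,C_\kappa>0$ with the following property. Let $m\ge1$ and $T\in[1,\infty]$, and let $\theta$ be given by (4).*

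*(i) For every deterministic method with at most $m$ queries, there is a standard instance on which*

$$f(\hat t)-f(t_C)\ge c_\kappa\,\frac{\theta^2}m\,\Delta.$$

*(ii) For every randomized method with at most $m$ queries, there is a standard instance on which, with probability greater than $1/2$,*

$$f(\hat t)-f(t_C)\ge c_\kappa\,\frac{\theta^2}{m^{3/2}}\,\Delta.$$

*In both cases the dimension is at most $C_\kappa m^{7/2}$.*

*Proof* Put $M=100m$. Take $\eta=\varepsilon/2$ in case (i), and $\eta=\varepsilon/(64\sqrt M)$ in case (ii). Use Section 4.2 with

$$\alpha=\frac{\theta}{300},\qquad k=\Big\lceil\frac{3136\,M}{\eta\alpha}\Big\rceil,\qquad\gamma=\rho.$$

Then $t_\ell=e^{m\theta}/2\le T$. The bound on the dimension follows from (6) and $\theta\ge(\ln2)/m$.

Suppose that $X$ satisfies

$$\|X\|\le\varepsilon,\qquad X_{bb}\le-\eta/2,\qquad|X_{ii}|\le\omega_0\quad(i\ne b).\tag{17}$$

By Lemma 4.2, $f_X$ decreases strictly on $[0,\bar t_b]$. Therefore

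$$f_X(t_C)\le f_X(\bar t_b)\le f_0(1/2)-\frac{\eta k\alpha^2}{224}.$$

The same lemma gives $f_X(t)\ge f_0(1/2)-7M\alpha$ for $t\notin I_b$. Our choice of $k$ ensures that $7M\alpha\le\eta k\alpha^2/448$. Using (6), we obtain, with an absolute constant $c>0$,

$$f_X(t)-f_X(t_C)\ge\frac{\eta k\alpha^2}{448}\ge c\,\varepsilon^2\eta\,\frac{\theta^2}m\,\Delta\qquad(t\notin I_b).\tag{18}$$

In case (i), run the method on $X=0$. By Lemma 4.3, at least $92m$ indices are hidden from the span of its vectors $\xi_j$. Choose a hidden $b$ with $\hat t\notin I_b$. The matrix $X=-\eta U_b$ satisfies (17) and produces the same answers, so (18) applies to $\hat t$.

In case (ii), let the list consist of the index $b$ with $\hat t\in I_b$, if there is one. Apply Lemma 4.5 with the minus sign and $\omega=\min\{\omega_0,\eta/2\}$. It gives $b$ and $X$ satisfying (17) such that $\hat t\notin I_b$ with probability greater than $1/2$. Again (18) applies. ■

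Table 1 follows from Theorems 5.1 and 6.3, since $\theta=(\ln2)/m$ for $T=1$ and $\theta=1$ for $T=\infty$. Markov's inequality turns the bound in expectation into a bound in probability.

*Remark 1* These bounds are the price of staying on the path. A gradient projection step of length $1/(\kappa\lambda)$ costs one product and multiplies $q-\min_\Omega q$ by at most $1-1/\kappa$ [15, Theorem 6.3]. On a standard instance, $q(0)-\min_\Omega q\le\Delta$. Thus $O(\kappa\ln(1/\delta))$ products solve the whole problem (1) to accuracy $\delta\Delta$. On the same family, a single line search to that accuracy requires a power of $1/\delta$.

*Remark 2* The results count queries, not flops. The plants of Section 2 have as many states as the horizon has steps. Faster searches that use a state-space model of low order, or other structure as in [5], are not excluded. Theorem 6.1 is exact in every dimension, including the small dimensions of embedded MPC. The constants in the other lower bounds have not been optimized.

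## 7. Conclusion

When the Hessian is available only through products and face solves, the exact projected line search used in PSOI makes the least possible worst-case number of deterministic queries. Randomized methods still need a number of queries linear in the dimension. Both statements hold for condition numbers arbitrarily close to one.

If a small loss in the cost function is allowed, the number of queries can be made independent of the number of breakpoints. For a fixed condition number bound, Algorithm 1 attains the optimal dimension-independent order for every step limit $T\ge1$. With $m$ queries, randomization reduces the optimal error by a factor of order $\sqrt m$, and exact face solves do not change its order.
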